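\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\St}{\mathcal{S}_p}
\newcommand{\KL}{\mathrm{KL}}

\title{Stein Variational Gradient Descent along Principal Axes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein variational gradient descent (SVGD) approximates a target distribution by applying a sequence of kernel-based transport maps. Its basic convergence theorem, due to Liu (2017), says that in the population limit each step lowers the KL divergence by a multiple of the squared Stein discrepancy. We give a short proof of this theorem. Written in the principal axes of the transport map, the estimate becomes a sum of one-dimensional estimates, and needs no matrix norm bound, inverse Jacobian or calculus on the space of measures. The proof covers the whole original range of step sizes. It also gives a smaller constant, which is independent of the dimension for Gaussian kernels.
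\end{abstract}

\section{Introduction}

Stein variational gradient descent (SVGD) \cite{lw} moves a distribution towards a target by repeatedly pushing it along a velocity field from a reproducing kernel Hilbert space (RKHS). The field is the direction of steepest descent of the KL divergence for an infinitesimal step. The main convergence theorem of Liu \cite[Theorem 3.3]{liu} shows that the descent persists for steps of finite size, and concludes that the Stein discrepancy tends to zero.

This descent inequality underlies the later population analyses. Korba et al.\ \cite{korba} derived a version of it by Wasserstein calculus, which was extended in \cite{salim,sun}. Recently, Z.~Liu et al.\ \cite{zliu} showed that a constant step size can be used without any transport inequality or assumption on the trajectory.

The difficulty in the theorem is the change of volume. The velocity field need not be a gradient, so its Jacobian need not be symmetric or even diagonalizable. The original proof handles this with a separate perturbation lemma for log-determinants, and the Wasserstein proofs bound a Hessian that contains the inverse Jacobian. In this work, we avoid both by a choice of coordinates. At each point there is an infinitesimal cube that the update maps to a rectangular box, and each edge of the box is at least as long as its projection on its original direction. This bounds the volume in one line, and only scalar inequalities remain. The complete proof is in Appendices~\ref{app:lem} and~\ref{app:thm}.

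\section{Stein Variational Gradient Descent (SVGD)}\label{sec:svgd}

We first fix the setting and notation. The target $\nu_p$ has a positive density $p$ on $X=\R^d$, with $L=\|\nabla\log p\|_{\mathrm{Lip}}<\infty$. More generally, $X$ may be a convex open set that the transport maps below send into itself; other domains are discussed in Section~\ref{sec:time}. Integrating the gradient along a segment gives
\begin{equation}\label{eq:taylor}
\log p(x+v)\ \ge\ \log p(x)+\nabla\log p(x)^\top v-\tfrac L2|v|^2 .
\end{equation}

Let $\Hs_0$ be the RKHS of a positive definite kernel $k$, and let $\Hs=\Hs_0^d$. We assume as usual that the derivatives $\partial_{x_i}\partial_{x_i'}k$ exist and are continuous. Then $x\mapsto k(x,\cdot)$ is a $C^1$ map into $\Hs_0$, and $\|\partial_{x_i}k(x,\cdot)\|_{\Hs_0}^2=\partial_{x_i}\partial_{x_i'}k(x,x')|_{x'=x}$ \cite[Lemma 4.34]{sc}. The sum of these $d$ numbers is denoted by $\nabla_{xx'}k(x,x)$. Writing $\partial_u$ for the derivative in $x$ along a unit vector $u$, define
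\[
R=\sup_x\Big\{\tfrac L2k(x,x)+2\nabla_{xx'}k(x,x)\Big\},
\qquad
R_0=\sup_{x,\ |u|=1}\Big\{\tfrac L2k(x,x)+\|\partial_uk(x,\cdot)\|_{\Hs_0}^2\Big\}.
\]
Here $R$ is the constant of \cite{liu}. We have $R_0\le R$, because $\|\partial_uk(x,\cdot)\|_{\Hs_0}^2\le\nabla_{xx'}k(x,x)$ by Cauchy--Schwarz. Since $f(x)=\langle f,k(x,\cdot)\rangle_{\Hs_0}$ and $\partial_uf(x)=\langle f,\partial_uk(x,\cdot)\rangle_{\Hs_0}$, Cauchy--Schwarz also gives
\begin{equation}\label{eq:rkhs}
\tfrac L2f(x)^2+(\partial_uf(x))^2\ \le\ R_0\|f\|_{\Hs_0}^2,\qquad f\in\Hs_0,\quad |u|=1 .
\end{equation}

The Stein operator is $\St\psi=\nabla\log p^\top\psi+\nabla\cdot\psi$. The SVGD direction $\phi^*_{\mu,p}\in\Hs$ at a probability measure $\mu$, and the kernelized Stein discrepancy \cite{llj,csg}, are defined by
\begin{equation}\label{eq:riesz}
\langle\phi^*_{\mu,p},\psi\rangle_{\Hs}=\E_\mu[\St\psi]\quad\text{for all }\psi\in\Hs,
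\qquad\qquad
\D(\mu\,\|\,\nu_p)=\|\phi^*_{\mu,p}\|_{\Hs}.
\end{equation}
Taking $\psi=k(y,\cdot)e_i$ recovers the familiar formula $\phi^*_{\mu,p}(y)=\E_{x\sim\mu}[\nabla\log p(x)k(x,y)+\nabla_xk(x,y)]$. As in \cite{liu}, the existence of this direction is part of the definition of the algorithm. Section~\ref{sec:step} shows that it is automatic on $\R^d$ when the KL divergence is finite.

With step sizes $\epsilon_\ell\ge0$, population SVGD is the sequence of pushforward measures
\begin{equation}\label{eq:svgd}
\mu_{\ell+1}=T_\ell\,\mu_\ell,\qquad T_\ell(x)=x+\epsilon_\ell\phi_\ell(x),\qquad \phi_\ell=\phi^*_{\mu_\ell,p}.
\end{equation}
We abbreviate $\D_\ell=\D(\mu_\ell\,\|\,\nu_p)$.

\section{Descent and Convergence of SVGD Dynamics}

We state a pointwise inequality for a single transport map (Section~\ref{sec:one}), whose expectation is the convergence theorem (Section~\ref{sec:time}). We then check that the conditions on the step size can always be met (Section~\ref{sec:step}), and compare the argument with earlier ones (Section~\ref{sec:compare}).

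\subsection{One Step in Principal Axes}\label{sec:one}

Let $J$ be a real $d\times d$ matrix. Its principal axes are an orthonormal eigenbasis $u_1,\dots,u_d$ of $J^\top J$. The vectors $Ju_i$ are pairwise orthogonal, so
\begin{equation}\label{eq:box}
|\det J|\ =\ \prod_{i}|Ju_i|\ \ge\ \prod_i|u_i^\top Ju_i| .
\end{equation}
For a lower bound on the volume, we may therefore discard all the off-diagonal entries of $J$ in this basis. This leads to the following estimate.

\begin{lem}\label{lem:point}
Assume $R_0<\infty$. Let $T(x)=x+\psi(x)$, where $\psi\in\Hs$ satisfies
\begin{equation}\label{eq:strain}
u^\top\nabla\psi(x)\,u\ \ge\ -\tfrac12\qquad\text{for all $x$ and all unit vectors $u$.}
\end{equation}
Then $T$ is one-to-one, its Jacobian is nonsingular, and for every $x$,
\begin{equation}\label{eq:point}
\log\frac{p(T(x))\,|\det\nabla T(x)|}{p(x)}\ \ge\ \St\psi(x)-R_0\|\psi\|_{\Hs}^2 .
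\end{equation}
\end{lem}

\paragraph{Remark}
Inequality \eqref{eq:box} is elementary linear algebra, for which we claim no novelty. It is related to the classical comparisons of a matrix with its symmetric part by Ostrowski and Taussky \cite{ot} and by Fan and Hoffman \cite{fh}. Its use here is that the divergence, the Euclidean norm and the norm of $\Hs$ all split over any orthonormal basis, so the basis can be chosen to suit the determinant.

\subsection{Large Time Limit of SVGD}\label{sec:time}

The next result is \cite[Theorem 3.3]{liu}, with $R$ improved to $R_0$. We write $\rho(\cdot)$ for the spectral norm.

\begin{thm}\label{thm:main}
1. If Stein's identity $\E_{\nu_p}[\St\psi]=0$ holds for all $\psi\in\Hs$, then the update \eqref{eq:svgd} leaves $\nu_p$ fixed.

2. Suppose that $R<\infty$, or merely $R_0<\infty$. Suppose also that $\KL(\mu_0\,\|\,\nu_p)<\infty$ and
\[
\epsilon_\ell\ \le\ \epsilon_\ell^*:=\Big(2\sup_x\rho\big(\nabla\phi_\ell(x)+\nabla\phi_\ell(x)^\top\big)\Big)^{-1}\qquad\text{for all }\ell.
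\]
Then, for all $\ell$,
\begin{equation}\label{eq:descent}
\KL(\mu_{\ell+1}\,\|\,\nu_p)-\KL(\mu_\ell\,\|\,\nu_p)
\ \le\ -\epsilon_\ell(1-\epsilon_\ell R_0)\,\D_\ell^2 ,
\end{equation}
and hence the same holds with $R$ in place of $R_0$. If in addition $\epsilon_\ell=c\,\D_\ell^\beta$ with $c,\beta>0$, and $\sup_\ell\epsilon_\ell R_0<1$, then $\D_\ell\to0$.
\end{thm}

\paragraph{Remark}
The last assertion is stated in \cite{liu} for $\epsilon_\ell\propto\D_\ell^\beta$, with the smallness of the steps left implicit. The condition $\sup_\ell\epsilon_\ell R_0<1$ makes it explicit, and it cannot be dropped. Take $d=1$, $k\equiv1$, $\nu_p=\mathcal N(0,1)$ and $\mu_0=\mathcal N(m,1)$ with $m\ne0$. Then $\phi_0=-m$, $\epsilon_\ell^*=\infty$ and $R=R_0=\frac12$. If $c|m|^\beta=2$, the mean alternates between $m$ and $-m$, so that $\epsilon_\ell R_0=1$ and $\D_\ell=|m|$ for all $\ell$.

\paragraph{Remark}
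The proof needs only \eqref{eq:strain} for $\psi=\epsilon_\ell\phi_\ell$. This allows steps up to $2\epsilon_\ell^*$, and it restricts only the compression caused by $T_\ell$. For the kernel $\exp(-|x-x'|^2/2h^2)$ we have $R_0=L/2+1/h^2$, whereas $R=L/2+2d/h^2$.

\paragraph{Remark}
Convexity of $X$ serves only to ensure that $T_\ell$ is one-to-one and that the segments $[x,T_\ell(x)]$ lie in $X$. The proof applies unchanged on any open set where these two properties hold. The proof in \cite{liu} relies on both of them as well.

\paragraph{Remark}
The consequence for particles follows as in \cite{liu}; we recall the argument for completeness. Suppose that $\nabla\log p(x)k(x,y)+\nabla_xk(x,y)$ is bounded and Lipschitz in $(x,y)$. Run \eqref{eq:svgd} with the same step sizes from empirical measures $\hat\mu_0^n\Rightarrow\mu_0$, and call the resulting maps $\hat T^n_\ell$. If $\hat\mu^n_\ell\Rightarrow\mu_\ell$, then $\hat T^n_\ell\to T_\ell$ uniformly, since the bounded Lipschitz metric metrizes weak convergence. For bounded Lipschitz $g$ we then have
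\[
\big|\E_{\hat\mu^n_{\ell+1}}g-\E_{\mu_{\ell+1}}g\big|
\le\|g\|_{\mathrm{Lip}}\sup_x|\hat T^n_\ell(x)-T_\ell(x)|+\big|\E_{\hat\mu^n_\ell}[g\circ T_\ell]-\E_{\mu_\ell}[g\circ T_\ell]\big|\to0 .
\]
By induction, $\hat\mu^n_\ell\Rightarrow\mu_\ell$ for every $\ell$. If $\D_\ell\to0$ implies $\mu_\ell\Rightarrow\nu_p$, as is assumed in \cite{liu} (see \cite{gm}), then $\hat\mu_\ell^n\Rightarrow\nu_p$ on letting first $n\to\infty$ and then $\ell\to\infty$.

\subsection{Choice of Step Size}\label{sec:step}

The conditions of Theorem~\ref{thm:main} refer to the whole trajectory. The following supplement, which is not used in its proof, shows that they hold for all small $c$. The idea of bounding $\D$ by combining a one-step inequality with $\KL\ge0$ is due to Z.~Liu et al.\ \cite[Lemma 15]{zliu}.

\begin{pro}\label{pro:step}
Let $X=\R^d$ and $0<R_0<\infty$. If $\KL(\mu\,\|\,\nu_p)<\infty$, then $\phi^*_{\mu,p}$ exists and
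\[
\D(\mu\,\|\,\nu_p)\ \le\ M(\mu):=\sqrt{R_0}\,\big(2\,\KL(\mu\,\|\,\nu_p)+\tfrac12\big).
\]
Consequently, let $\KL(\mu_0\,\|\,\nu_p)<\infty$, $\beta>0$ and $0<c\le\big(4\sqrt{R_0}\,M(\mu_0)^{1+\beta}\big)^{-1}$. Then the steps $\epsilon_\ell=c\,\D_\ell^\beta$ satisfy $\epsilon_\ell\le\epsilon_\ell^*$ and $\epsilon_\ell R_0\le\frac12$ for all $\ell$, and $\D_\ell\to0$.
\end{pro}

\subsection{Comparison with Earlier Proofs}\label{sec:compare}

The closest argument is the original one \cite{liu}, from which we keep the change of variables, the bound \eqref{eq:taylor} and the use of the reproducing property. Its central step is the matrix inequality $\log|\det(I+B)|\ge\operatorname{tr}B-2\|B\|_F^2$ for $\rho(B+B^\top)\le\frac12$. This is proved by passing to a Gram matrix, using monotonicity of the determinant in the semidefinite order, expanding in the eigenvalues of $B+B^\top$, and comparing Frobenius norms. Two further RKHS computations then control the field and its Jacobian matrix. In our proof, \eqref{eq:box} and $\log(1+a)\ge a-a^2$ replace the matrix lemma, and the scalar bound \eqref{eq:rkhs} replaces the two computations. Only $d$ of the $d^2$ entries of the Jacobian are estimated, which is why the constant improves. The lemma of \cite{liu} on $f$-divergences is not needed either.

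The proofs in \cite{korba,salim,sun} join $\mu_\ell$ to $\mu_{\ell+1}$ by a curve of measures and differentiate the KL divergence twice along it. This requires a twice differentiable $\log p$, a justification of the differentiations, and a bound on the inverse Jacobian along the curve. Our proof takes one expectation of a pointwise inequality. Those results also assume a bound on $\|\epsilon_\ell\phi_\ell\|_{\Hs}$, so they do not cover every step $\epsilon_\ell\le\epsilon_\ell^*$.

The one-step inequality of \cite[Lemma 14]{zliu}, which its authors describe as similar to the earlier ones, likewise assumes $\|\psi\|_{\Hs}\le\frac12(\sup_x\nabla_{xx'}k(x,x))^{-1/2}$. This is a special case of \eqref{eq:strain}. That work obtains the existence of the SVGD direction from a separate bound on $\E_\mu|\nabla\log p|$, whereas here it follows from \eqref{eq:point}. It also observes that the one-sided bound \eqref{eq:taylor} is all that is needed of $p$, which is true of our proof too.

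\section{Conclusion and Open Questions}

In the principal axes of the update, the convergence theorem for population SVGD reduces to scalar inequalities. Two questions seem natural. First, we use the product structure $\Hs=\Hs_0^d$ to split the norm, and it would be useful to know the best constant for matrix-valued kernels. Second, \eqref{eq:box} also applies to the joint update of $n$ particles on $\R^{nd}$, and we do not know whether this shortens the finite-particle analysis of \cite{zliu}.

\appendix
\numberwithin{equation}{section}

\section{Descent and Convergence of SVGD Dynamics}

\subsection{Proof of Lemma~\ref{lem:point}}\label{app:lem}

\begin{proof}
By \eqref{eq:strain}, the function $s\mapsto u^\top T(x+su)$ has derivative at least $\frac12$ for every $x$ and every unit vector $u$. So $T$ is one-to-one on every line, and hence one-to-one.

Fix $x$, and let $u_1,\dots,u_d$ be principal axes of $\nabla T(x)$. Keeping these vectors fixed, put
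\[
f_i=u_i^\top\psi\in\Hs_0,\qquad a_i=\partial_{u_i}f_i(x)=u_i^\top\nabla\psi(x)\,u_i\ge-\tfrac12 .
\]
Since the basis is orthonormal,
\[
\sum_ia_i=\nabla\cdot\psi(x),\qquad\sum_if_i(x)^2=|\psi(x)|^2,\qquad\sum_i\|f_i\|_{\Hs_0}^2=\|\psi\|_{\Hs}^2 .
\]
By \eqref{eq:box}, $|\det\nabla T(x)|\ge\prod_i(1+a_i)>0$. Also $\log(1+a)\ge a-a^2$ for $a\ge-\frac12$, because the difference vanishes at $0$ and has derivative $a(1+2a)/(1+a)$. Using \eqref{eq:taylor} and then \eqref{eq:rkhs}, we obtain
\[
\log\frac{p(T(x))\,|\det\nabla T(x)|}{p(x)}
\ \ge\ \St\psi(x)-\sum_i\Big[\tfrac L2f_i(x)^2+a_i^2\Big]
\ \ge\ \St\psi(x)-R_0\|\psi\|_{\Hs}^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\begin{proof}
1. By \eqref{eq:riesz}, Stein's identity says that $\phi^*_{\nu_p,p}=0$, so the transport map is the identity.

2. Let $\mu$ have a density $q$, and let $\psi$ and $T$ be as in Lemma~\ref{lem:point}. By change of variables, $T\mu$ has a density $q'$ with $q'(T(x))\,|\det\nabla T(x)|=q(x)$. Thus \eqref{eq:point} reads
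\begin{equation}\label{eq:ratio}
\log\frac{q'}{p}(T(x))\ \le\ \log\frac qp(x)-\St\psi(x)+R_0\|\psi\|_{\Hs}^2\qquad\text{for $\mu$-almost every }x .
\end{equation}
Suppose inductively that $\KL(\mu_\ell\,\|\,\nu_p)<\infty$, so that $\mu_\ell$ has a density. Take $\mu=\mu_\ell$ and $\psi=\epsilon_\ell\phi_\ell$. Condition \eqref{eq:strain} holds because
\[
|u^\top\nabla\psi\,u|=\tfrac{\epsilon_\ell}2\,\big|u^\top(\nabla\phi_\ell+\nabla\phi_\ell^\top)u\big|\le\tfrac14 .
\]
Under $\mu_\ell$, the left side of \eqref{eq:ratio} has expectation $\KL(\mu_{\ell+1}\,\|\,\nu_p)$. The right side is integrable, and by \eqref{eq:riesz} its expectation is $\KL(\mu_\ell\,\|\,\nu_p)-\epsilon_\ell\D_\ell^2+R_0\epsilon_\ell^2\D_\ell^2$. This proves \eqref{eq:descent} and continues the induction.

Finally, let $\epsilon_\ell=c\,\D_\ell^\beta$ and $\theta=\sup_\ell\epsilon_\ell R_0<1$. Summing \eqref{eq:descent} and using $\KL\ge0$ gives $c(1-\theta)\sum_\ell\D_\ell^{2+\beta}\le\KL(\mu_0\,\|\,\nu_p)$. Hence $\D_\ell\to0$.
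\end{proof}

\subsection{Proof of Proposition~\ref{pro:step}}

\begin{proof}
For $\psi\in\Hs$ and $|u|=1$, applying \eqref{eq:rkhs} to $f=u^\top\psi$ gives
\begin{equation}\label{eq:small}
|u^\top\nabla\psi(x)\,u|\le\sqrt{R_0}\,\|\psi\|_{\Hs}.
\end{equation}
So \eqref{eq:strain}, and with it \eqref{eq:ratio}, holds whenever $\|\psi\|_{\Hs}\le r:=1/(2\sqrt{R_0})$. Rearranging \eqref{eq:ratio} and using $\log t\le t-1$, we get
\[
\St\psi(x)\ \le\ \log\frac qp(x)+\Big(\frac p{q'}(T(x))-1\Big)+\frac14 .
\]
Since $\E_\mu[(p/q')\circ T]=\int_{\{q'>0\}}p\le1$, the right side is $\mu$-integrable with mean at most $\KL(\mu\,\|\,\nu_p)+\frac14$. The same argument applies to $-\psi$. Hence $\St\psi$ is integrable, and $\psi\mapsto\E_\mu[\St\psi]$ is a linear functional on $\Hs$ of norm at most $(\KL(\mu\,\|\,\nu_p)+\frac14)/r=M(\mu)$. The Riesz representation theorem gives the first assertion.

Now put $M=M(\mu_0)$, and suppose inductively that $\KL(\mu_\ell\,\|\,\nu_p)\le\KL(\mu_0\,\|\,\nu_p)$. Then $\D_\ell\le M$, so $\epsilon_\ell\le cM^\beta\le1/(4\sqrt{R_0}\,M)$. By \eqref{eq:small}, $\rho(\nabla\phi_\ell+\nabla\phi_\ell^\top)\le2\sqrt{R_0}\,M$ everywhere, and therefore $\epsilon_\ell\le\epsilon_\ell^*$. Since $M\ge\sqrt{R_0}/2$, we also have $\epsilon_\ell R_0\le\frac12$. Inequality \eqref{eq:descent} at step $\ell$ now shows that the KL divergence does not increase, which completes the induction. Theorem~\ref{thm:main} then gives $\D_\ell\to0$.
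\end{proof}

\end{document}
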